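\documentclass{amsart}

\usepackage{amsthm,amsmath}
\usepackage[round]{natbib}

\theoremstyle{remark}
\newtheorem{prop}{Proposition}

\begin{document}

\title[Simultaneous Failure of High-Low Calibration]{Simultaneous Failure of High-Low Calibration Can Be Kept Exponentially Small}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{Belot} showed that typical binary sequences make every computable forecasting system fail to be high-low calibrated. We determine how badly $K$ deterministic systems can be made to fail \emph{at the same time}. On typical sequences there are infinitely many days on which each of them has a mean discrepancy of size greater than $2^{-K-2}$, over its high forecasts or over its low ones. This is optimal up to a constant factor: there are $K$ computable systems such that, on every sequence and every day, one of them has both means of size at most $2^{11-K}+o(1)$. For frequency-weighted means the bounds agree to within a factor of two. But if the cut between high and low may be chosen in hindsight, the optimal weighted error is only polynomially small in $K$.
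\end{abstract}

\maketitle

\section{Introduction}

Suppose that each morning a forecaster announces a probability of snow, and each evening the weather is recorded. The record is an infinite binary sequence $\boldsymbol{a}=(a_1,a_2,\ldots)$, with 1 for a snowy day and 0 for a dry one. A \emph{forecasting system} is a function from finite binary strings to $[0,1]$, so all of our forecasters are deterministic. Given $a_1,\ldots,a_{t-1}$, the system issues a forecast $\pi_t$ and incurs the \emph{discrepancy} $d_t=a_t-\pi_t$.

\emph{Notation.} Day $t$ is \emph{low} for a forecaster if $\pi_t<.5$, and \emph{high} otherwise. Among the first $n$ days, let $N^L(n)$ be low and $N^H(n)$ high, and let $L(n)$ and $H(n)$ be the sums of the discrepancies over days of each kind. Reading $0/0$ as $0$, put
\[
M(n)=\max\left\{\frac{|L(n)|}{N^L(n)},\ \frac{|H(n)|}{N^H(n)}\right\},\qquad
E(n)=\frac{|L(n)|+|H(n)|}{n}.
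\]
Thus $M$ is the size of the worse of the two mean discrepancies, $E$ is the average of their sizes weighted by frequency, and $E\le M$. Subscripts will distinguish the members of a team of forecasters.

A forecaster is \emph{high-low calibrated} for $\boldsymbol{a}$ if each of the two means either tends to zero or concerns only finitely many days. In that case $E(n)\to0$. No forecasting system achieves this for all data, since Nature can \emph{frustrate} it by sending snow on exactly its low days \citep{Oakes,Dawid}. \citet{Schervish} found uncountably many sequences that defeat all computable systems. \citet{Belot} proved that such sequences are \emph{typical}, in the sense that they form a residual subset of Cantor space. His argument shows that on a typical sequence each computable system has $M(n)\ge.25$ infinitely often.

That argument deals with the forecasters one at a time, and the days on which one looks bad need not be days on which another does. Can the conclusion be improved so that they look bad together? Suppose that a weather bureau employs $K$ forecasters and, whenever it is audited, presents the complete record of whichever one it likes. How large an error can Nature force the bureau to display?

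The purpose of this note is to show that the answer is of order $2^{-K}$. For every team of $K$ forecasters, typical sequences satisfy
\[
\limsup_n\ \min_j M_j(n)\ \ge\ \limsup_n\ \min_j E_j(n)\ \ge\ \frac{1}{4(2^K-1)}
\]
(Proposition \ref{lower}). The main work lies in the converse. We construct computable teams that guarantee, respectively,
\[
\limsup_n\ \min_j E_j(n)\le\frac{1}{2(2^K-1)}
\qquad\text{and}\qquad
\limsup_n\ \min_j M_j(n)\le 2^{11-K}
\]
on every sequence (Propositions \ref{counter} and \ref{guards}). So, by either measure, the bureau needs $\log_2(1/\varepsilon)+O(1)$ forecasters in order to keep its error within $\varepsilon$ in the long run. The weighted error can also be made exponentially small for any fixed finite set of cut points (Proposition \ref{cuts}). But an auditor who may choose a single cut point after seeing the record changes the picture: the optimal weighted error then lies between $K^{-4.4}/168$ and $2/K$ (Proposition \ref{movable}).

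We have not found this question treated in the literature, but several ways around the Oakes--Dawid obstruction are known. \citet{FV} allow the forecaster to randomize. \citet{KF} give a deterministic forecaster that passes all continuous calibration tests. Rounding its forecasts to $K$ staggered grids is a natural way to build a team, but the resulting bound on $E$ is only of order $1/K$. \citet{GR} allow two nearby forecasts each day, of which the better is scored. Our bureau cannot make such day-by-day choices, since it must present one member's whole record. Two borrowed arguments, due to \citet{Foster} and to \citet{QV}, appear in Section 5.

\section{Simultaneous Failure is Typical}

Cantor space has as an open basis the sets of sequences that extend a given finite string. A set is \emph{residual} if it contains a countable intersection of dense open sets. We will use the following criterion. Let $f(n)$ be a number determined by the first $n$ bits. Suppose that for each $\varepsilon>0$, each finite string has an extension, of length $n$ say, for which $f(n)>\gamma-\varepsilon$. Then $\limsup f(n)\ge\gamma$ for typical sequences. Indeed, for each $i$ the sequences that have $f(n)>\gamma-1/i$ for some $n\ge i$ form a dense open set.

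\begin{prop}\label{lower}
For any $K$ forecasting systems, typical data sequences satisfy
\[
\limsup_n\ \min_j E_j(n)\ge\frac{1}{4(2^K-1)}.
\]
\end{prop}

\begin{proof}
Put $X_j=L_j-H_j$. On a low day $X_j$ changes by $a_t-\pi_t\ge a_t-\frac12$, and on a high day by $\pi_t-a_t\ge\frac12-a_t$. So $X_j$ never falls by more than $\frac12$ in a day, and it rises by at least $\frac12$ whenever Nature frustrates $j$.

Fix a string of length $n_0$ and an integer $h>n_0$. Nature extends the string in at most $K$ stages, stage $i$ lasting $t_i=2^{K-i+2}h$ days. If at the start of a stage every member has $|L_j|+|H_j|\ge h$, she stops. Otherwise she picks a member with $|L_j|+|H_j|<h$ and frustrates it throughout the stage. That member begins the stage with $X_j>-h$. So from the end of the stage until the end of the construction,
\[
X_j>-h+\tfrac12t_i-\tfrac12\sum_{i<l\le K}t_l=h .
\]
Hence no member is picked twice, and when the construction ends every member has $|L_j|+|H_j|\ge h$. The string then has length at most $n_0+4h(2^K-1)$. Letting $h$ be large, we obtain the hypothesis of the criterion.
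\end{proof}

This strategy looks wasteful, since it assumes that each attack repairs the records of all earlier victims as fast as possible. We will see that a team can arrange for just that to happen.

\section{Ladders and Backlogs}

In this section and the next, each forecaster first chooses a \emph{side}, low or high, and then chooses a number by a fixed rule. On a low day $t$ it forecasts $0$ if $L(t-1)\le0$, and $\frac12-2^{-t}$ otherwise. On a high day it forecasts $1$ if $H(t-1)\ge0$, and $\frac12$ otherwise.

Let $Y(n)$ be the sum of $2a_t-1$ over its low days $t\le n$, and $Z(n)$ the sum of $1-2a_t$ over its high days $t\le n$. Put $Y^*(n)=\max_{0\le m\le n}(Y(n)-Y(m))$, and define $Z^*$ likewise. However the sides are chosen,
\begin{equation}\label{sides}
|L(n)|\le\tfrac12Y^*(n)+2,\qquad |H(n)|\le\tfrac12Z^*(n)+2 .
\end{equation}
To see this, note that $L$ never falls below $-\frac12$. If $L(n)>0$, let $m\le n$ be the last day with $L(m-1)\le0$. Then $L(m)\le1$, and each low day $t$ with $m<t\le n$ adds $\frac12(2a_t-1)+2^{-t}$ to $L$. This gives the first inequality. The same argument applies to $-H$, without the terms $2^{-t}$.

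The team chooses its sides as follows. A \emph{ladder} is a finite sequence $U_0,\ldots,U_N$ of distinct finite sets of members, called \emph{rungs}. Each ladder has its own pointer, which starts at rung $0$ and does not move while the ladder is out of use. Each morning the team selects a ladder. If its pointer is at $c$, the members of $U_c$ go high and the others go low. In the evening there are three possibilities.
\begin{enumerate}
\item[(i)] The day is snowy and $c<N$. The pointer moves up one rung and the day is left \emph{pending}.
\item[(ii)] The day is dry and $c>0$. The pointer moves down one rung. The day forms a \emph{pair} with the day on which this pointer last moved from $c-1$ to $c$, and that day ceases to be pending. We say that the members of $U_c\setminus U_{c-1}$ are \emph{charged} and those of $U_{c-1}\setminus U_c$ are \emph{credited}.
\item[(iii)] The day is dry and $c=0$, or snowy and $c=N$. The pointer stays put and the day is an \emph{overflow}.
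\end{enumerate}
The first $n$ days contain at most $n/2$ pairs. If $D_n$ is the total number of rungs in the different ladders used on those days, then at most $D_n$ days are pending at any time up to day $n$. A fixed finite team has only finitely many ladders, so for such a team $D_n$ is bounded.

Give each member $j$ a \emph{low backlog} $\lambda_j$ and a \emph{high backlog} $\eta_j$, both initially zero. They change as follows, except that a backlog that would become negative stays at zero.
\begin{itemize}
\item A charge adds one to both backlogs, and a credit subtracts one from both.
\item A dry overflow adds one to $\eta_j$ if $j$ went high, and subtracts one from $\lambda_j$ if $j$ went low.
\item A snowy overflow adds one to $\lambda_j$ if $j$ went low, and subtracts one from $\eta_j$ if $j$ went high.
\end{itemize}
At the end of day $n$ we then have
\begin{equation}\label{backlog}
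Y_j^*(n)\le\lambda_j+2D_n,\qquad Z_j^*(n)\le\eta_j+2D_n .
\end{equation}
For let $Y'_j(n)$ be the sum $Y_j(n)$ with the days then pending omitted. A pair consists of a snowy day at $U_{c-1}$ and a dry day at $U_c$, so the daily increments of $Y'_j$ are exactly those prescribed for $\lambda_j$ before truncation at zero. By induction, $\lambda_j=Y_j'(n)-\min_{0\le m\le n}Y_j'(m)$. Since $|Y_j(m)-Y_j'(m)|\le D_n$ for $m\le n$, the first inequality follows. The second is proved in the same way.

\section{Simultaneous Failure Can Be Kept Exponentially Small}

The idea is to make the team behave like a binary counter. Each member $j$ carries an integer \emph{debt} $x_j\ge0$, initially zero. Members with positive debt are \emph{debtors}, and they stand in a queue $j_1,\ldots,j_s$. The others are \emph{free}, and we list them in numerical order as $z_1,\ldots,z_r$. The \emph{counting ladder} has the rungs
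\[
\{z_1,\ldots,z_i\}\cup\{j_l:\text{the coefficient of $2^{l-1}$ in the binary expansion of $c$ is }1\}
\]
for $0\le i\le r$ and $0\le c<2^s$, in the lexicographic order of $(i,c)$. It runs from the empty set to the whole team. A pair on this ladder does one of two things:
\begin{itemize}
\item it charges one debtor and credits all debtors ahead of it in the queue; or
\item it charges one free member and credits all debtors.
\end{itemize}
After a pair we \emph{update the queue}. The charged member's debt rises by one, and if it was free it joins the back of the queue. The debts of the credited members fall by one, and those whose debts reach zero leave the queue.

Now consider
\[
W=\sum_{l=1}^s2^{l-1}x_{j_l}.
\]
If the charged member has, or takes, place $l$ in the queue, the changes in debt alter $W$ by $2^{l-1}-(2^{l-1}-1)=1$. Departures move the remaining debtors forward, which cannot increase $W$. So \emph{each update increases $W$ by at most one}. On the other hand, any $k$ debtors have weights that sum to at least $2^k-1$. So
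\begin{equation}\label{anyk}
\text{among any $k$ members, one has debt at most } W/(2^k-1).
\end{equation}

\begin{prop}\label{counter}
There is an infinite sequence of computable forecasting systems such that, for every $K\geq 1$ and every set $J$ of $K$ of them,
\[
\min_{j\in J}E_j(n)\le\frac{1}{2(2^K-1)}+O(n^{-1/2})
\]
on every data sequence. The implied constant depends only on $J$.
\end{prop}

\begin{proof}
We enrol the members gradually. Let $k(n)$ be the largest $k\ge1$ such that the ladders made of subsets of $\{1,\ldots,k\}$ have at most $\sqrt n$ rungs in all, with $k(n)=1$ if there is no such $k$. On day $n$ use the counting ladder of the members $1,\ldots,k(n)$, and update the queue after each pair. All of this is computable, and $D_n=O(\sqrt n)$.

Let $n_j$ be the day on which $j$ is enrolled. Until then its backlogs are at most $n_j$. From then on it is absent from the bottom rung and present in the top rung of every ladder used, so no overflow raises its backlogs. Charges and credits are matched by changes in its debt. Hence $\lambda_j,\eta_j\le x_j+n_j$ at all times. By \eqref{sides} and \eqref{backlog},
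\[
nE_j(n)\le x_j+n_j+2D_n+4 .
\]
There have been at most $n/2$ pairs, so $W\le n/2$. Now apply \eqref{anyk} to $J$.
\end{proof}

This settles the problem for $E$ to within a factor of two. The mean discrepancies themselves are harder to control, because a member with a small debt may have used one side so rarely that its mean on that side is large. We deal with this by having the last three free members protect one another.

\begin{prop}\label{guards}
For every $K\geq 1$ there are $K$ computable forecasting systems such that
\[
\min_jM_j(n)\le2^{11-K}+O(n^{-1/2})
\]
on every data sequence. The implied constant depends only on $K$.
\end{prop}

\begin{proof}
If $K\le12$ the constant forecast $.5$ will do. So let $K\ge13$ and put $w=2^{K-13}$. One forecaster always goes high and one always goes low. We set these two aside until the last paragraph, and use `member' for the other $K-2$.

\emph{The construction.} So long as at least four members are free, we use the counting ladder and update the queue as above. When the number of free members falls to three, a \emph{watch} begins. These three become \emph{guards}, and the other $K-5$ members are \emph{ordinary}. Let $g$ be the number of charges made to guards since the watch began.

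At the end of day $n$, a guard's \emph{home} side is high if $N^H(n)\ge n/2$, and low otherwise. The other side is its \emph{away} side. Note that a day spent on the home side cannot change a guard's home. At least two guards share a home, and we call the guards with that home the \emph{majority}. Each guard also has an integer \emph{exposure} $u\ge0$, which is zero when the watch begins. We will maintain the following condition:
\begin{equation}\label{clean}
\text{some guard in the majority has exposure zero.}
\end{equation}

Each day of the watch proceeds in four steps.
\begin{enumerate}
\item[(a)] If some guard $Q$ in the majority has positive exposure, choose such a $Q$, and \emph{park} a guard $P$ in the majority whose exposure is zero (taking least indices). Otherwise park no one. Form the counting ladder of the unparked members, treating guards as free. If $P$ is parked and its home is high, add it to every rung. Use the resulting ladder. Thus a parked guard spends the day on its home side.
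\item[(b)] After a pair, update the queue, with one exception: a charged guard takes on no debt and does not join the queue, but its exposure rises by one. Call an overflow \emph{bad} if it is dry and $P$ is parked high, or snowy and $P$ is parked low. After a bad overflow, lower the exposure of $Q$ by one.
\item[(c)] Reset to zero the exposure of each guard whose home has just changed.
\item[(d)] If at least four ordinary members are now free, end the watch. Each guard receives the debt $2g$, and joins the back of the queue if $g>0$.
\end{enumerate}
Only a bad overflow can raise a backlog without a charge, and the only backlog it raises is that of $P$ on its home side. On a bad overflow $Q$ is on its away side, and its backlog on that side falls by one unless it is already zero.

\emph{Condition \eqref{clean} is maintained.} If the majority at the end of a day contains a guard whose home has just changed, that guard has exposure zero by (c). Suppose that it contains no such guard. The old and new majorities intersect, so they have the same home, and the new majority consists of those guards in the old one whose homes did not change. If a guard was parked, it is among these and its exposure is still zero. If none was parked, then all of the old majority began the day with exposure zero. At most one of them was charged, and at least two of them belong to the new majority.

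\emph{The backlogs are small.} The guards begin a watch with zero backlogs. Their total exposure rises only through charges, and falls at each bad overflow. So there have been at most $g$ bad overflows during the watch, and each backlog of each guard is at most $2g$. In view of (d), it remains true throughout the construction that the backlogs of a member who is not a guard are at most its debt.

To bound $g$, put $w_l=\min\{2^{l-1},w\}$ and
\[
\Phi=\sum_{l=1}^sw_lx_{j_l}+6wg,
\]
with $g=0$ outside a watch. We have $w_l-\sum_{i<l}w_i\le1$ for all $l$, and $w_l$ is nondecreasing in $l$. So a pair that does not charge a guard increases $\Phi$ by at most one. A pair that charges a guard credits all debtors. At most three ordinary members were free that morning, so there are at least $K-8$ debtors, and
\[
\sum_{l=1}^{K-8}w_l=(w-1)+5w=6w-1 .
\]
So such a pair also increases $\Phi$ by at most one. Ending a watch removes the term $6wg$ and adds at most $3\cdot w\cdot2g$. Therefore $\Phi\le n/2$ on day $n$, and
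\begin{equation}\label{small}
\text{each backlog of each guard is at most }2g\le n/(6w).
\end{equation}

\emph{Some member does well on both sides.} We claim that at the end of each day some member $j$ satisfies
\begin{equation}\label{good}
\lambda_j\le\frac{N_j^L(n)}{2w},\qquad\eta_j\le\frac{N_j^H(n)}{2w}.
\end{equation}
Outside a watch, any free member will do. During a watch, \eqref{small} gives the required inequality for each guard's home side. For the away side we show that
\begin{equation}\label{away}
\text{away backlog}\ \le\ u+\frac{\text{number of days spent on that side}}{2w}.
\end{equation}
This holds when the watch begins. A charge adds one to both sides of the inequality. A bad overflow lowers $u$ only for $Q$, whose away backlog then either falls by one or is zero. Finally, suppose that a guard's home changes on day $n$. No watch begins before $K-5$ charges have been made, so $n\ge3$. The new away side was the home side a day earlier, so it has been used on at least $(n-1)/2\ge n/3$ days. Then \eqref{small} gives \eqref{away} with $u=0$. Thus \eqref{away} always holds, and the guard supplied by \eqref{clean} satisfies \eqref{good}.

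\emph{Conclusion.} Take $j$ as in \eqref{good}, and recall that $D_n$ is bounded. If $j$ has used each side on at least $\sqrt n$ days, then \eqref{sides} and \eqref{backlog} give $M_j(n)\le1/(4w)+O(n^{-1/2})$. If $j$ has had fewer than $\sqrt n$ low days, then the forecaster who always goes high has
\[
Z^*(n)\le Z_j^*(n)+\sqrt n\le\frac{n}{2w}+2D_n+\sqrt n,
\]
so that by \eqref{sides} it has $M(n)\le1/(4w)+O(n^{-1/2})$. If $j$ has had fewer than $\sqrt n$ high days, the same holds for the forecaster who always goes low. Since $1/(4w)=2^{11-K}$, we are done.
\end{proof}

\section{Fixed and Movable Cut Points}

Exponential decay does not depend on having just two bins, or on cutting at $.5$. Fix $m\ge1$ and $0=q_0<q_1<\cdots<q_m<q_{m+1}=1$. Let $I_r=[q_r,q_{r+1})$ for $0\le r<m$, let $I_m=[q_m,1]$, and put
\[
B(n)=\frac1n\sum_{r=0}^m\Bigl|\sum_{t\le n,\ \pi_t\in I_r}d_t\Bigr| .
\]

\begin{prop}\label{cuts}
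For any $m$ fixed cut points and any $K\geq 1$, there are $K$ forecasting systems such that, uniformly over data sequences,
\[
\min_jB_j(n)\le\frac{1}{2^{\lceil K/m\rceil}-1}+O(1/n)
\qquad\text{and}\qquad
\sum_jB_j(n)\le1+O(1/n).
\]
\end{prop}

\begin{proof}
We replace the pointers by a version of the sign-change argument of \citet{Foster}. For each cut point $q_r$, $1\le r\le m$, keep a separate queue, with debts $x_j^r$ and weighted sum $W^r$. Put $x_j^0=x_j^{m+1}=0$.

The $m$ queues determine a \emph{long ladder}. It begins with a rung of \emph{value} $0$, at which everyone forecasts $0$. It continues through the $m$ counting ladders in order, and ends with a rung of value $1$, at which everyone forecasts $1$. A rung $U$ of the $r$th counting ladder has value $q_r$. If it is used on day $t$, the members of $U$ forecast $q_r$ and the others forecast a point of $I_{r-1}$ within $2^{-t}$ of $q_r$. Note that no member changes bin between consecutive rungs unless both rungs belong to the same counting ladder.

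There are finitely many long ladders. Each rung of each of them carries its own \emph{balance}, initially zero. Each morning we repeat the following \emph{transfer} for as long as possible. Find consecutive rungs of the current long ladder, the lower with balance at least $1$ and the upper with balance at most $-1$, and move one unit from the lower to the upper. If both belong to the $r$th counting ladder, update the $r$th queue as for a pair between them. This may change the current long ladder.

A transfer reduces the sum of the absolute values of all balances by two, so the process stops. We then use a rung of the current long ladder whose balance lies in $(-1,1)$, and in the evening add to that balance the outcome $a_t$ minus the rung's value. Such a rung exists. For the first balance is always nonnegative and the last nonpositive, so that otherwise a further transfer would be possible.

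All balances stay in $(-2,2)$. Each day adds at most one to the sum of their absolute values, so by day $n$ there have been at most $n/2$ transfers, and $\sum_rW^r\le n/2$. Now fix $j$ and $r$. Take the sum of the balances of all rungs at which $j$ uses $I_r$, and add $x_j^{r+1}-x_j^r$. Transfers leave this quantity unchanged. It therefore differs by at most $\sum_t2^{-t}$ from the total discrepancy of $j$ in $I_r$. Hence
\[
nB_j(n)\le2\sum_rx_j^r+O(1).
\]
The second assertion follows because $\sum_jx_j^r\le W^r$. For the first, put $k=\lceil K/m\rceil$. By \eqref{anyk}, for each $r$ at most $k-1$ members have $x_j^r>W^r/(2^k-1)$. Since $m(k-1)<K$, some member has $x_j^r\le W^r/(2^k-1)$ for every $r$.
\end{proof}

What matters is that the cut points are known in advance. Let $L^q$ and $H^q$ be defined like $L$ and $H$, with $q$ in place of $.5$, and put
\[
E^*(n)=\sup_q\frac{|L^q(n)|+|H^q(n)|}{n},\qquad
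C(n)=\frac1n\sum_p\Bigl|\sum_{t\le n,\ \pi_t=p}d_t\Bigr| .
\]
Here $C$ is the usual calibration error, and $E^*\le C$.

\begin{prop}\label{movable}
For any $K$ forecasting systems, typical data sequences satisfy
\[
\limsup_n\ \min_jE_j^*(n)\ge K^{-4.4}/168 .
\]
On the other hand, there are $K$ forecasting systems with $\limsup_n\min_jC_j(n)\le2/K$ on every data sequence.
\end{prop}

\begin{proof}
The second claim is trivial for $K=1$. For $K\ge2$, apply Proposition \ref{cuts} with the cut points $r/K$, and have each member report the left endpoint of the bin containing its forecast. The reported forecasts have $C_j\le B_j+1/K$, and some member has $B_j\le1/K+O(1/n)$.

For the first claim we use the sign-preservation game of \citet{QV}. Cells are arranged in a row. In each round Nature picks an unused cell and an opponent marks it $+$ or $-$. A plus \emph{survives} if all later rounds use cells to its right, and a minus survives if all later rounds use cells to its left. With $7^s$ cells and $3^s$ rounds, Nature can ensure that at least $2^s$ marks survive.

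This is a case of their tensorization lemma, and we recall the argument. The case $s=0$ is trivial. For $s>0$, divide the cells into seven equal blocks and play in the fourth. At least half of the surviving marks have a common sign. Preserve these by moving to the three blocks on the appropriate side, and play in the middle one. Preserve half of the new survivors in the same way, and play in the one block that remains. At least $(\frac12+\frac12+1)2^{s-1}$ marks survive.

Now let $s=\lceil\log_2K\rceil$, and divide $[0,1]$ into $7^s$ equal cells. Fix a string of length $n_0$ and an integer $h>n_0$. Nature extends the string at random, making day $t$ snowy with a probability $p_t$ that depends on the past. For each member $j$ and each midpoint $q$ of a cell, let $\tilde L_j^q$ and $\tilde H_j^q$ be the sums $L_j^q$ and $H_j^q$ with each term $a_t-\pi_t$, $t>n_0$, replaced by $p_t-\pi_t$. Call $j$ \emph{spoilt} at a given time if one of these sums then has absolute value at least $h$.

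Nature plays the game above, stopping before a round if every member is spoilt. Otherwise she picks an unspoilt member $j$ and takes the cell that her strategy dictates, with midpoint $q$. For $8h\cdot7^s$ days she lets $p_t$ be the right endpoint of the cell if the forecast of $j$ is less than $q$, and the left endpoint if not. Each day $\tilde L_j^q-\tilde H_j^q$ rises by at least $1/(2\cdot7^s)$. It began above $-2h$, so it ends above $2h$. The cell is marked $+$ if now $\tilde L_j^q>h$. Otherwise $\tilde H_j^q<-h$, and the cell is marked $-$.

While a plus survives we have $p_t\ge q$, so that $\tilde L_j^q$ cannot fall. While a minus survives we have $p_t\le q$, so that $\tilde H_j^q$ cannot rise. In either case $j$ stays spoilt and is not picked again. Thus surviving marks belong to different members. Since $2^s\ge K$, Nature reaches a day on which all members are spoilt within $T=8h\cdot21^s$ days of starting, and she stops.

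The $2K\cdot7^s$ differences $L_j^q-\tilde L_j^q$ and $H_j^q-\tilde H_j^q$ are martingales that start at zero and have increments bounded by one. When Nature stops, each has second moment at most $T$. By Chebyshev's inequality, if $h$ is large then with positive probability all of them have size at most $h^{2/3}$. So some extension of our string has
\[
\min_jE_j^*\ge\frac{h-h^{2/3}}{n_0+8h\cdot21^s}.
\]
As $h\to\infty$ the right side tends to $1/(8\cdot21^s)$, which is at least $K^{-4.4}/168$ because $\log_221<4.4$. The criterion of Section 2 completes the proof.
\end{proof}

We have not determined the optimal exponent in Proposition \ref{movable}, or the optimal constant factors in the high-low bounds.

\section{Rationality, Calibration, and Teamwork}

\citet{Belot} draws attention to a tension in the Bayesian position: each Bayesian forecaster is certain of being calibrated, although each typically fails to be. The teams of Section 4 can be staffed by Bayesians. Replace forecasts of $0$ and $1$ on day $t$ by $2^{-t-1}$ and $1-2^{-t-1}$. This changes no sides and alters $L$ and $H$ by less than one, so the bounds are unaffected. Each member's forecasts are then the conditional probabilities of a computable prior of full support.

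So a few computable Bayesians, each of whom typically fails, can be sure that at every sufficiently late date one of them will have a nearly perfect high-low record. That assurance holds for every data sequence, with no exceptional set of measure zero. It is of no help to a client who must choose a forecast today, since any rule for deciding which member to follow is one more forecasting system, and so typically fails. And it carries a warning for the auditor. If the bins are announced in advance and the bureau chooses which record to show, then an excellent calibration score need not reflect any knowledge of the weather, even when the bureau is small.

\end{document}
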